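# Hardness of approximating the flocking threshold under topological interactions in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents in $\mathbb R^3$ that align their velocities with those of their $m$ closest neighbors. The flocking threshold of a configuration is the largest diameter of initial velocities below which alignment is guaranteed. Martin bounded it from below in terms of the robustness $\rho$ of the initial interaction graph. For a fixed number $n\ge 2m+2$ of agents, his bound is within a factor $O(\Lambda)$ of the threshold, where $\Lambda$ is the diameter of the configuration divided by $\rho$. We show that, in the worst case, tractable conditions cannot do much better. For every $m\ge2$ there is a number of agents for which approximating the threshold within a factor $\Lambda^{1-\varepsilon}$ is PSPACE-hard, for every $\varepsilon>0$. With no complexity assumption, no finite formula built from arithmetic, exponentials, logarithms and optimization over real variables achieves this factor. The hard configurations satisfy Martin's spanning tree hypothesis and fill open sets.

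## 1. Introduction

A basic task in the study of flocking models such as that of Cucker and Smale [3] is to tell from the initial state whether the agents will agree on a velocity. The task is difficult when the communication network depends on the positions. One such network is given by the topological rule observed in starlings [2], where each bird follows a fixed number of closest neighbors.

Martin [1], extending the robustness analysis of [4], gave an a priori condition for this rule. He computes a number from the initial positions and proves that flocking occurs whenever the initial velocity diameter is below that number. He notes that the bound is tractable but conservative, and proposes to tighten it. Cucker and Dong [5] later gave further sufficient conditions for closest-neighbor interactions. Random initial data are treated in [6], and Haskovec [7] studies rank-dependent weights and gives a connected flock that splits.

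The closest hardness results that we know concern more flexible systems. Chazelle [8] proved that diffusive influence systems are Turing-complete, using communication rules designed for the purpose. Blondel and Olshevsky [9] proved that deciding consensus under arbitrary switching between given stochastic matrices is NP-hard.

Here we ask how close a tractable bound can come to the best possible one. The interaction rule and the number of agents are fixed, so the only input is the list of initial positions. We show that in $\mathbb R^3$, for every $m\ge2$ and a suitable number of agents, the worst-case ratio of Martin's bound has the optimal exponent. This holds among closed-form bounds, and among polynomial-time bounds unless P = PSPACE.

### 1.1. Problem formulation

There are $n\ge m+2$ agents with positions $x_i\in\mathbb R^3$ and velocities $v_i\in\mathbb R^3$, and

$$\dot x_i=v_i,\qquad \dot v_i=\sum_{j\ne i}a_{ij}(t)(v_j-v_i).\tag{1}$$

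Let $d_i^k$ be the distance from $i$ to its $k$-th closest other agent. The weights are measurable, lie in $[0,1]$ and satisfy $\sum_ja_{ij}=m$. We require $a_{ij}=1$ if $|x_i-x_j|<d_i^{m+1}$, and $a_{ij}=0$ if $|x_i-x_j|>d_i^m$. Without ties this is the rule of [1]. At a tie, every choice of $m$ closest neighbors is allowed, and so is every convex combination of choices. Global solutions then exist [10]. Our results apply to all of them, so they do not depend on how ties are broken.

If $a_{ij}=1$, we say that $i$ *listens to* $j$, or that there is a *link* from $i$ to $j$. A solution *flocks* if all velocities tend to a common limit. The *flocking threshold* of a configuration $x$ is

$$\Theta(x)=\sup\Big\{\Delta:\ \text{every solution with }x(0)=x\text{ and }\max_{i,j}|v_i(0)-v_j(0)|\le\Delta\text{ flocks}\Big\}.$$

The *margin* of a link from $i$ to $j$ is $d_i^{m+1}-|x_i-x_j|$. Martin's *robustness* $\rho(x)$ is the largest $\rho$ such that some agent can be reached from all the others along links of margin at least $2\rho$. When $\rho(x)>0$, put $\Lambda(x)=\operatorname{diam}(x)/\rho(x)$.

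The main theorem of [1] gives $\Theta\ge c_{n,m}\,\rho$ with $c_{n,m}>0$. For $n\ge 2m+2$ we also have $\Theta\le40m\operatorname{diam}(x)$ (Proposition 9). Martin's bound therefore loses at most a factor $O(\Lambda)$.

### 1.2. Approach

We build a formation in which one group, the *motor*, can break a weak link and fly away from another, the *anchor*. Their relative motion drives a computation by the remaining agents. The main difficulty is that $\Theta$ involves all small initial velocities, and we cannot choose them. There are three steps.

(i) Whatever the initial velocities and the switching, all agents move along one fixed direction, up to a small error (Lemma 4). Guard agents stop the motor unless this direction is very close to the first axis (Lemma 5).

(ii) Motion along this axis makes the formation run a counter machine (Lemmas 6–8).

(iii) If the machine halts, a guard catches the motor and the agents flock. Otherwise the anchor is left behind (Theorem 2).

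Simulating machines by piecewise linear maps is a known technique [11], as is updating copies of the state in turn in continuous time [12]. Chazelle [8] represents signed linear maps by averaging, in a different way from ours.

## 2. Limits of sufficient conditions for flocking

### 2.1. Structure of the formation

Fix $m\ge2$ and a deterministic machine $\mathcal C$ with three counters and states $0,\dots,Q$. It starts in state $1$ and halts in state $0$. Each step tests the counters for zero, changes the state, and changes each counter by at most one.

An instance consists of an integer $N$, initial counters $k_1,k_2,k_3\le N$, and a rational $\eta\in(0,N^{-9}]$. Put

$$\delta=N^{-4},\qquad \theta=\frac{\delta}{100N},\qquad \mu=\frac{\theta}{20N}.$$

Constants, including those in $O(\cdot)$, depend only on $m$ and $\mathcal C$, and $N$ exceeds a large constant. We describe a reference layout that does not depend on the instance, together with small shifts that do.

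**Strands.** A *site* is a point holding one agent (*light*) or $m-1$ agents (*heavy*). A *strand* is a sequence of sites along an axis-parallel polygonal line. Consecutive distances lie in $[1,1.1]$, every corner is a site, and exactly every third site is heavy. An interior site and its two adjacent sites hold $m+1$ agents, so the agents of an interior site listen exactly to the other agents of these three sites. We use three kinds of ends.

* A *free end* is far from all other strands. It listens to the next two sites.
* A *tap* points perpendicularly at a light interior site of a straight part of another strand, from distance $9/5$. It listens to that site and to its own adjacent site. One of these three sites is heavy.
* A *fork* is a light end site $a$ with a heavy adjacent site. It also listens to the closer of two light *candidates* $b,b'$. Both are at distance $9/5$, on strands parallel to $e_3$.

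In a *max fork*, $b$ and $b'$ are at $a+(-\frac{27}{25},\pm\frac{36}{25},0)$, and the strand of $a$ leaves in direction $e_1$. A *min fork* is its mirror image in the first coordinate. A *relay fork* is a max fork with $b$ moved slightly along its circle around $a$, to a rational point of relative first coordinate $-(1-\alpha)\frac{27}{25}$. Here $0<\alpha<1/200$ is fixed.

All other sites are at distance at least $2$ from a tap or fork. The tapped sites and the candidates do not listen back. Giving a fork the *bias* $\nu$ means shifting the initial position of $b'$ by $\nu e_1$.

**Parts.** A *wire* is a strand that begins with a tap, passes through the places where it is read, and has a free end.

A *cell* is a straight strand $p_1,\dots,p_{3k-1}$ parallel to $e_1$, with unit spacing and with $p_j$ heavy for $j\equiv1\pmod 3$. Its *foot* $p_1$ taps a wire. Its *head* $p_{3k-1}$ is a fork, or a tap in the case of an *averaging cell*. Its output wire taps $p_{3l}$, where $0<l<k$. We call $l/k$ its *ratio*.

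The *motor* is a straight strand of 300 unit-spaced sites, parallel to $e_2$, with heavy sites next to both ends. Call the ends $a_-$ and $a_+$, in order of increasing second coordinate. A wire $M$ taps the motor near its middle. Six light *guards*, all on a single wire $W$, stand at

$$a_-+2\mathbf n\quad(\mathbf n=e_1,-e_1,-e_2),\qquad a_++2\mathbf n\quad(\mathbf n=e_2,e_3,-e_3).$$

The wire $W$ is parallel to $e_3$ at the first three guards and to $e_1$ at the others. Each end of the motor listens to its adjacent site, and to the closest among its second neighbor on the motor and its three guards. The end is *engaged* if some guard is strictly closer than that second neighbor.

The *cutoff cell* has ratio $1/2$, its foot on $M$, and a max fork with $b'$ on $M$ and bias $-2\delta$. Its candidate $b$ is not on a strand. This agent and $m$ more placed at $b-e_1/10$ form the *anchor*, whose members listen only to one another. The output wire of the cutoff cell is called $G$. All agents outside the anchor form the *body*.

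There are fifteen *relay cells*, each with $k=2$, $l=1$, its foot on $G$ and a relay fork.

**Signals.** Let $X(t)$ be the first coordinate of the displacement of a site since time $0$, averaged over its agents. The *signal* of the site is $X-X_G$, where $X_G$ is measured at a chosen site of $G$. Let $u$ be the signal of a chosen site of $M$. Define $\xi_1,\dots,\xi_{15}$ in the same way on the output wires of the relays.

Lemma 6 will show that the following rules hold up to small errors. A wire carries the signal of the site it taps. An averaging cell of ratio $q$ with inputs $A,B$ outputs $(1-q)A+qB$. A max cell with its foot on $G$, candidate signals $A,B$ and bias $\nu$ outputs

$$q\big(\max(A,B+\nu)-\max(0,\nu)\big),\tag{2}$$

and likewise for min.

Call an expression *admissible* if it is built with max and min from affine forms in $u,\xi_1,\dots,\xi_{15}$ whose coefficients are nonnegative rationals of sum less than $1$ and whose constant terms are $O(\theta)$. Write $E(0)$ for the value of such an expression $E$ at the origin.

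Under the rules above, an acyclic network of cells outputs $E-E(0)$. Indeed, a linear form is obtained by repeated averaging, with the unused weight put on $G$. For a maximum, use $\max(A,B)=q\max(A/q,B/q)$ with $q$ close to $1$ and bias $(B(0)-A(0))/q$. Minima are treated alike. The constant terms affect only the biases.

**Program.** Write a configuration of $\mathcal C$ as a vector of $\mathbb N^4$, with the state first. Consider the boxes $B\subset\mathbb R^4$ in which the first coordinate is within $1/4$ of a given nonzero state and each other coordinate ranges over $[-\frac14,\frac14]$ or $[\frac34,\infty)$. On each box, a machine step adds a fixed vector $\Gamma_B$. The function

$$\Gamma(y)=\max_B\big(\Gamma_B-4Q\operatorname{dist}_\infty(y,B)\mathbf 1\big),$$

with the maximum taken coordinatewise, equals $\Gamma_B$ on $B$. For $z=(z_0,\dots,z_4)$ put

$$F(z)=z+\theta\mathbf 1+\mu\,(0,\Gamma(y)),\qquad y_l=(z_l-z_0)/\mu .$$

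Let $c(j)$ be the machine configuration after $j$ steps, with $c(-1)=c(-2)=0$, and let $Z(j)=j\theta\mathbf 1+\mu(0,c(j))$. If $j\ge 0$ and $c(j)$ is not halted, then

$$F(z)-Z(j+1)=z-Z(j)\qquad\text{for }|z-Z(j)|_\infty\le\mu/10.\tag{3}$$

Put $p=\frac{m+3}{2m+2}$ and $r=\frac{1-\alpha}{1-\alpha p}\in(0,1)$. The *clock* and the *registers* are

$$R=0.84\,u+0.01\sum_i\xi_i,\qquad z_i=z_i^0+\frac{2\xi_i-rR}{1-r}.\tag{4}$$

Group the fifteen registers into three *banks* $z^{(j)}\in\mathbb R^5$, with $j$ read modulo $3$. Choose the constants $z_i^0$ so that initially $z^{(j)}=Z(j)$ for $j=0,-1,-2$. To register $l$ of bank $j$ attach the function

$$g=\min\Big\{F_l(z^{(j-1)})-z^{(j)}_l,\ \ 10z_0^{(j-1)}+9\theta-R,\ \ R-10z_0^{(j-2)}-11\theta,\ \ z_1^{(j-1)}-z_0^{(j-1)}-\tfrac\mu2\Big\}.\tag{5}$$

For relay $i$, with function $g_i$, the expressions

$$E_i=R+\kappa\min(g_i,0),\qquad E_i'=(1-\alpha)\big(R+\kappa\min(-g_i,0)\big)+2\alpha p\,\xi_i\tag{6}$$

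are admissible for a small rational constant $\kappa>0$, because the coefficients of $R$ are all positive and sum to $0.99$. We feed the candidates $b,b'$ of this relay from networks for $E_i,E_i'$. We give it the bias $E_i'(0)-(1-\alpha)E_i(0)$.

Let $\bar z$ be the mean of the registers. Equation (4) gives

$$u-R=A_1u-A_2(\bar z-\bar z^0),\qquad A_1=\frac{0.16-0.075r}{1-0.075r},\quad A_2=\frac{0.075(1-r)}{1-0.075r},\tag{7}$$

and $0<A_2<A_1<1$.

Build a wire carrying $R$. Using averaging cells, form an average $J$, with positive weights, of all the wires built so far. Let $W$ carry $(1-\omega)R+\omega J$, where $\omega=A_2/1000$.

Finally, shift the guard of direction $\mathbf n$ by $\gamma_{\mathbf n}\mathbf n$, where

$$\gamma_{e_1}=h:=\Big(A_1-\frac{A_2}{30}\Big)\delta,\qquad\gamma_{-e_1}=-\eta,\qquad \gamma_{\pm e_2}=\gamma_{\pm e_3}=\delta^2 .$$

We call these the *front*, *rear* and *side* guards.

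**Layout.** Place the finitely many cells and the motor far apart, with the cutoff cell at the back. In $\mathbb R^3$ the wires can be routed along axis-parallel polygonal lines with rational vertices, keeping distance at least $2$ from everything else except at the taps and forks above. We do this so that no body site has a smaller first coordinate than the anchor's candidate.

Make each straight piece of a wire between prescribed sites or corners at least 40 long. It can then be divided into equal steps in $[1,1.1]$, whose number has any desired residue modulo $3$. This makes the prescribed sites light. Applying the biases and guard shifts gives a rational configuration $x^*$.

The links described above persist when all agents move by less than a small constant. They also persist if, in addition, the body is translated any distance in direction $e_1$. Call a link *fixed* unless it is one of the choices at a fork or at an end of the motor. Fixed links join adjacent sites of a strand in both directions. Hence:

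* **(F1)** Every body agent has a path of fixed links to every motor agent. To see this, follow the feet of the cells.
* **(F2)** Every guard has a path of fixed links to every body agent. This is the purpose of $J$.

### 2.2. Main result

A configuration is *generic* if its agents are distinct and no agent is equidistant from two others.

A structure on $\mathbb R$ is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. The real field with exponentiation is o-minimal [13]. Every finite formula using real constants, arithmetic, $\exp$, $\log$, case distinctions, and suprema or infima over real variables is definable in it. For fixed $n$, Martin's bound is such a formula.

**Theorem 1.** *For every $m\ge2$ there is an $n$ with the following property. Let $0<\varepsilon<1$ and $c>0$. Let $f$ be a function of $n$-agent configurations in $\mathbb R^3$ such that*

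$$c\,\Lambda(x)^{\varepsilon-1}\,\Theta(x)\le f(x)\le\Theta(x)$$

*for every generic $x$ with $\rho(x)>0$. Then:*

*(a) $f$ is not definable in any o-minimal expansion of the real field;*

*(b) if $f$ has rational values computable in polynomial time on rational configurations, then* P = PSPACE.

We derive it in Section 3 from the following description of the formation.

**Theorem 2.** *Given $m\ge2$ and $\mathcal C$, there are constants $n,K,N_0$ such that, for every instance with $N\ge N_0$, the configuration $x^*$ has $n$ agents, has diameter $O(1)$, and is computable in time polynomial in the binary length of the instance. Every $x$ with $\max_i|x_i-x_i^*|\le\eta/10$ satisfies:*

*(i) $\eta/4\le\rho(x)\le\eta$;*

*(ii) if $\mathcal C$ halts within $N$ steps, then $\Theta(x)\ge N^{-8}$;*

*(iii) if $\mathcal C$ never halts, there are initial velocities of diameter $K\eta$ from which no solution flocks.*

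In case (iii), Martin's bound is correct up to a constant. In case (ii), it is too small by a factor that grows without limit as $\eta\to0$. The proof is given in Section 2.5.

### 2.3. Direction of the motion

We use a standard contraction estimate, of the kind found in [1, 14, 15].

**Lemma 3.** *Consider $\dot y_i=\sum_jb_{ij}(t)(y_j-y_i)$ on $n$ nodes, with measurable weights in $[0,B]$. Its transition matrix over $[t,t+1]$ is stochastic. Suppose that a path from $i$ to $j$, possibly of length zero, has weights at least $b>0$ throughout this interval. Then the $(i,j)$ entry is at least some $\beta(n,b,B)>0$. If one node is reached in this way from all nodes, the diameter of $y$ shrinks by the factor $1-\beta$.*

*Proof.* Adding $nB$ times the identity makes the generator nonnegative. For a simple path of length $k$, the $k$-th term of the Peano–Baker series bounds the entry below by $e^{-nB}b^k/k!$. A stochastic matrix with a column bounded below by $\beta$ contracts diameters by $1-\beta$. ∎

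From now on $\beta\le e^{-m}$ is a constant that works for $b=B=1$.

Fix $x$ as in Theorem 2, and any solution from $x$ with initial velocity diameter at most $\Delta\le\delta^2$. Work in the frame where the mean initial velocity of the anchor is zero. Let $T\le\infty$ be the first time at which some agent has moved by $3\delta$, or the two candidates of the cutoff fork are equidistant from it.

On $[0,T)$ the links are as in Section 2.1, and the cutoff fork listens to the anchor. All speeds are at most $\Delta$, and those of the anchor are at most $\Delta e^{-(m+1)t}$. Lemmas 4–8 concern this time interval.

**Lemma 4.** *There are a unit vector $\mathbf e$, a function $\tau$, and functions $\tau_i$ indexed by the body agents, all vanishing at $0$, with $0\le\dot\tau_i\le\dot\tau$ and $\dot\tau$ nonincreasing, such that:*

*(a) $|v_i-\dot\tau_i\mathbf e|=O(\Delta e^{-c_0t})$ for a constant $c_0>0$;*

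*(b) $\tau_i=\tau+O(\Delta)$ for motor agents;*

*(c) $\tau_i\le(1-\beta)\tau+O(\Delta)$ for guards;*

*(d) if one end of the motor is engaged throughout $[s,t]$, then $\tau(t)-\tau(s)=O(\Delta)$.*

*Proof.* Regard the velocity equation as a linear system with given weights. If $T<\infty$, extend the weights by a constant choice of the permitted links, with the cutoff fork on the anchor.

Let $\phi$ be the scalar solution that starts at $1$ on the body and $0$ on the anchor. Put $\Psi=\max_i\phi_i$. Then $\Psi$ is nonincreasing, and $\phi_i\ge e^{-mt}$ on the body.

By (F2) and Lemma 3, each guard has $\phi_i(t)\ge\beta\Psi(t-1)\ge\beta\Psi(t)$ for $t\ge1$. The bound $\phi_i\ge\beta\Psi$ is clear for $t\le1$. The motor listens only to itself and to guards, so by the minimum principle its agents satisfy this bound too. By (F1) and Lemma 3, it follows that $\beta^2\Psi\le\phi_i\le\Psi$ on the whole body.

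We now apply a Doob transform. On the body, $w_i=v_i/\phi_i$ satisfies

$$\dot w_i=\sum_{j\in\text{body}}a_{ij}\frac{\phi_j}{\phi_i}(w_j-w_i)+\frac1{\phi_i}\sum_{j\in\text{anchor}}a_{ij}v_j .$$

The last term has norm at most $\Delta e^{-t}$. The weights are bounded above, and bounded below on fixed links. By (F1), Lemma 3 and variation of constants, there is a vector $V=O(\Delta)$ with $w_i=V+O(\Delta e^{-c_0t})$. Write $V=|V|\mathbf e$, and set $\dot\tau_i=|V|\phi_i$ and $\dot\tau=|V|\Psi$. This gives (a).

For a motor agent $j$, (F1) gives $\Psi(t+1)\le(1-\beta)\Psi(t)+\beta\phi_j(t)$. Integrating,

$$\int_0^\infty(\Psi-\phi_j)\le1/\beta,\tag{8}$$

which gives (b).

Each guard has a path to the anchor, so it satisfies $\phi_i(t+1)\le(1-\beta)\Psi(t)$. Let $\chi(t)=1$ for $t\le1$ and $\chi(t)=\Psi(t-1)-\Psi(t)$ afterwards. Then $\int_0^\infty\chi\le2$, and all guards satisfy $\phi_i\le(1-\beta)\Psi+\chi$. This gives (c).

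An engaged end $a$ puts total weight $1$ on guards. Hence $\dot\phi_a\le m(\Psi-\phi_a)-\beta\Psi+\chi$. Integrating and using (8) gives $\int_s^t\Psi=O(1)$, which is (d). ∎

**Lemma 5.** *We have $\tau\,|\mathbf e-e_1|=O(\delta^2)$. Consequently $\int_0^T|v_i-\dot\tau_ie_1|=O(\delta^2)$ for every body agent.*

*Proof.* The motor has moved by at most $3\delta$, so $\tau=O(\delta)$. Let $i$ be the guard of direction $\mathbf n$, let $a$ be its end of the motor, and let $a'$ be the second neighbor of $a$. By Lemma 4(a,b),

$$|x_i-x_a|-|x_{a'}-x_a|=\gamma_{\mathbf n}-(\tau-\tau_i)\,\mathbf e\cdot\mathbf n+O(\delta^2).\tag{9}$$

Suppose that $\mathbf n\ne e_1$ and $\mathbf e\cdot\mathbf n>0$. By (c), once $\tau\,\mathbf e\cdot\mathbf n$ exceeds a suitable multiple of $\delta^2$, the end $a$ is engaged until $T$. By (d), $\tau\,\mathbf e\cdot\mathbf n=O(\delta^2)$ throughout.

It remains to note that $|\mathbf e-e_1|\le4\max\mathbf e\cdot\mathbf n$, where the maximum is over the five directions $\mathbf n\ne e_1$. ∎

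### 2.4. Robustness of the computation

**Lemma 6.** *Wires, averaging cells, max cells and min cells obey the rules of Section 2.1 with error $O(\delta^2)$. Moreover,*

$$X_G=\tau/2+O(\delta^2),\qquad u=\tau/2+O(\delta^2),\qquad\tau\le2\delta+O(\delta^2).$$

*If $T<\infty$, then $\tau(T)=2\delta+O(\delta^2)$.*

*Proof.* Let $n_j$ be the number of agents at site $j$ of a strand. Integrating (1) at an interior site gives

$$n_{j-1}(X_{j-1}-X_j)+n_{j+1}(X_{j+1}-X_j)=O(\Delta).$$

This also holds at a tap, with the tapped site as the missing neighbor. It holds at a fork if the missing neighbor is given the displacement

$$S=\int_0^t\big((1-\sigma)\dot X_b+\sigma\dot X_{b'}\big),$$

where $\sigma$ is the weight on $b'$.

Thus $n_jn_{j+1}(X_{j+1}-X_j)$ is constant along a strand, up to $O(\Delta)$. The equation of a free end forces this constant to be $O(\Delta)$, so a wire copies the site it taps. In a cell, the $n_j$ have period $3$. Writing $X_0$ and $X_{3k}$ for the inputs at the foot and head, we get

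$$X_{3l}-X_0=\tfrac lk(X_{3k}-X_0)+O(\Delta),\qquad X_5-X_0=p\,(X_6-X_0)+O(\Delta)\ \text{ when }k=2.\tag{10}$$

This proves the rule for averaging cells. With Lemmas 4 and 5, it also gives the formulas for $X_G$ and $u$.

At a max fork, let $D$ and $P$ be the first coordinates of $x_{b'}-x_b$ and $2x_a-x_b-x_{b'}$. Then

$$|x_a-x_b|^2-|x_a-x_{b'}|^2=DP+\Xi,\tag{11}$$

where $\Xi$ depends only on the other two coordinates. By Lemma 5, $P=\frac{54}{25}+O(\delta)$ has total variation $O(\delta)$, while $\Xi$ has size and total variation $O(\delta^2)$. So $\zeta=-\Xi/P$ has size and total variation $O(\delta^2)$.

We have $\sigma=1$ for $D>\zeta$ and $\sigma=0$ for $D<\zeta$. Almost everywhere, including at ties, it follows that $\sigma(\dot D-\dot\zeta)=\frac d{dt}(D-\zeta)_+$. Since $D=X_{b'}+\nu-X_b+O(\eta)$,

$$S=X_b+\int_0^t\sigma\dot D=\max(X_b,X_{b'}+\nu)-\max(0,\nu)+O(\delta^2),$$

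however often the fork switches. With (10), this gives (2). Min forks are symmetric.

At the cutoff fork, $D=\tau-2\delta+O(\delta^2)$, and $D<\zeta$ before $T$. Hence $\tau\le2\delta+O(\delta^2)$, and no agent moves as far as $3\delta$. A finite $T$ is therefore a time at which $D=\zeta$. ∎

Suppose that $\tau$ increases by $d$ over some time interval. By Lemmas 5 and 6, and up to $O(\delta^2)$, every signal in the body changes by at most $d/2$ in absolute value. Hence

$$0.69\,\tfrac d2-O(\delta^2)\le\text{change of }R\le0.99\,\tfrac d2+O(\delta^2),\qquad|\text{change of }z_i|=O(d+\delta^2).\tag{12}$$

**Lemma 7.** *There is a constant $C$ with the following property. On any time interval where $g_i>C\delta^2$, the function $z_i-R$ is constant up to $O(\delta^2)$. On any time interval where $g_i<-C\delta^2$, the register $z_i$ is constant up to $O(\delta^2)$.*

*Proof.* At the fork of relay $i$, the left side of (11) equals

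$$\tfrac{54}{25}\big(X_{b'}+\nu-(1-\alpha)X_b-\alpha X_a\big)+O(\delta^2).$$

The bracket is unchanged if displacements are replaced by signals. By (10), and up to $O(\delta^2)$, we have $S-X_G=2\xi_i$ and $X_a-X_G=2p\xi_i$. By (6) and the choice of bias, the bracket is $-(1-\alpha)\kappa g_i+O(\delta^2)$.

If $g_i>C\delta^2$, the fork listens to $b$ and $E_i=R$. So $2\xi_i-R$ is constant up to $O(\delta^2)$.

If $g_i<-C\delta^2$, the fork listens to $b'$. So the same holds for $2\xi_i-E_i'=(1-\alpha p)(2\xi_i-rR)$.

Both claims now follow from (4). ∎

In these two cases we say that the register *runs* and *rests*, respectively.

**Lemma 8.** *If $\mathcal C$ halts within $N$ steps, then $\bar z\le\delta/100+O(\theta)$. If it never halts, then $\bar z\ge u/20-O(\theta)$.*

*Proof.* Stage $j$ begins when $R$ first equals $10j\theta$. By (12), $R<\delta$, so there are at most $10N$ stages. In all of them the entries of $\mu c(j)$ lie in $[0,\theta]$. During stage $j$ we have

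$$10j\theta-O(\delta^2)\le R\le10(j+1)\theta.$$

Let $\epsilon_j$ be the largest sup-norm distance of banks $j,j-1,j-2$ from $Z(j),Z(j-1),Z(j-2)$ at the start of stage $j$. Thus $\epsilon_0=0$. Assume that $\epsilon_j\le\mu/20$ and that $c(j)$ is not halted. We show that $\epsilon_{j+1}\le\epsilon_j+O(\delta^2)$.

As long as banks $j$ and $j-1$ are within $\theta/100$ of $Z(j)$ and $Z(j-1)$, the second term of (5) for bank $j$ is below $-\theta/2$. So is the third term for bank $j-1$. Both banks therefore rest. By Lemma 7 and continuity, they change by $O(\delta^2)$ during the whole stage.

Now let $z$ be a register of bank $j+1$. Let $z^*$ be the corresponding entry of $F(z^{(j)})$ at the start of the stage. Initially $\theta<z^*-z<5\theta$. The last term of (5) exceeds $\mu/3$, which is much larger than $\delta^2$. The minimum of the other three terms is

$$\min\{z^*-z,\ R_+-R,\ R-R_-\}+O(\delta^2),$$

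where the constants $R_-$ and $R_+$ are within $\theta/10$ of $(10j+1)\theta$ and $(10j+9)\theta$.

Let $w$ be a large constant multiple of $\delta^2$. Cut the stage at the first times when $R$ reaches $R_--w$, $R_-+w$, $R_+-w$ and $R_++w$. In the first and last pieces, $z$ rests. In the second and fourth, it changes by $O(\delta^2)$, by (12).

In the middle piece, $z$ runs whenever $z<z^*-w$ and rests whenever $z>z^*+w$. The clock gains more than $7\theta$ there, so $z$ reaches $z^*-w$. Apply Lemma 7 and (12) separately to each later excursion from $[z^*-w,z^*+w]$. They show that $z$ stays within $O(\delta^2)$ of $z^*$.

With (3), this proves $\epsilon_{j+1}\le\epsilon_j+O(\delta^2)$. Since $N\delta^2/\mu=O(1/N)$, the induction continues through all stages before halting. It also shows that every register equals $j\theta+O(\theta)$ during stage $j$, even if that stage is never completed.

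If the machine never halts, it follows that $\bar z=R/10+O(\theta)$. By (12), this is at least $u/20-O(\theta)$.

Suppose that $c(j)$ is halted, with $j\le N$. From the start of stage $j$, the last term of (5) for bank $j+1$ is below $-\mu/3$. The second term is below $-\theta/2$ for the other two banks. By the same continuity argument, all registers rest until $T$. Hence $\bar z\le N\theta+O(\theta)$. ∎

### 2.5. Proofs

We now prove Theorem 2. The layout is fixed, and the shifts are given by fixed formulas in the instance using arithmetic, max and min. This proves the statements about $x^*$.

*Proof of (i).* Fixed links have margins bounded below by a constant. The link from the cutoff fork to the anchor has a margin of order $\delta$. The only link leaving the motor goes to the rear guard, and its margin lies in $[0.6\eta,1.4\eta]$.

By (F1) and (F2), these links lead from every agent to the anchor's candidate. No link leaves the anchor, so the link to the rear guard cannot be omitted. Hence $0.3\eta\le\rho\le0.7\eta$. ∎

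For the remaining parts, let $\ell=\tau-\tau_i$, where $i$ is the front guard. Up to $O(\delta^2)$, we have $\ell=u-R+\omega(R-J)$ and $|R|,|J|\le\delta$. By (7),

$$|\ell-(A_1u-A_2\bar z)|\le A_2\delta/500+O(\theta).\tag{13}$$

For this guard, the left side of (9) equals $h-\ell+O(\delta^2)$. Recall that $\theta=\delta/(100N)$ and that $N$ is large.

*Proof of (ii).* Take any solution with initial velocity diameter at most $\delta^2=N^{-8}$. By (13) and Lemma 8, whenever $u\ge(1-A_2/100)\delta$,

$$\ell-h\ge A_2\delta\Big(\frac1{30}-\frac1{100}-\frac1{100}-\frac1{500}\Big)-O(\theta)\ge\frac{A_2\delta}{100}.$$

The end $a_-$ is then engaged. Since $u=\tau/2+O(\delta^2)$ and $\tau$ is nondecreasing, Lemma 4(d) gives

$$\tau\le2(1-A_2/100)\delta+O(\delta^2).$$

By Lemma 6, $T=\infty$. The function $\dot\tau$ is nonincreasing and integrable, so it tends to zero. By Lemma 4(a), all velocities tend to zero in the anchor's frame. ∎

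*Proof of (iii).* Let $K=8m/\beta^2$ and $\Delta=K\eta\le\delta^2$. Give the motor velocity $\Delta e_1$, and all other agents velocity zero. All velocities remain multiples of $e_1$, and we identify them with numbers in $[0,\Delta]$.

We first show that the motor soon stops listening to guards, and does not do so again before $T$.

*Front guard.* By (13) and Lemma 8,

$$\ell\le(A_1-A_2/20)\delta+A_2\delta/500+O(\theta)\le h-A_2\delta/100.$$

So this guard receives no weight.

*Side guards.* The motor is perpendicular to $e_1$, and its relative displacements are $O(\Delta)$. The distance from an end to its second neighbor is therefore at most

$$2+0.2\eta+O(\Delta^2)\le2+0.3\eta.$$

Side guards stay at distance at least $2+\delta^2-0.2\eta$, which is larger.

*Rear guard.* This guard $i$ is at distance at least $2-1.2\eta+X_{a_-}-X_i$ from $a_-$. It receives no weight when $X_{a_-}-X_i\ge2\eta$.

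We have $v_i\le(1-\beta)\Delta$ on $[0,T)$. For $t\le1$ this holds because $v_i(0)=0$ and $\beta\le e^{-m}$. For $t\ge1$ it follows from Lemma 3 and the path to the anchor.

Up to time $t_0=\beta/(2m)$, motor velocities are at least $e^{-mt_0}\Delta\ge(1-\beta/2)\Delta$. At $t_0$ we therefore have $X_{a_-}-X_i\ge\beta\Delta t_0/2=2\eta$. From then on the motor listens only to itself, its velocities stay at least $(1-\beta/2)\Delta$, and $X_{a_-}-X_i$ keeps increasing.

The motor thus keeps a positive speed, so $T<\infty$. At time $T$, the front and rear guards are too far to be chosen by an amount of order $\delta$.

It remains to follow the solution after $T$. Consider the maximal interval on which the motor listens only to itself and the body stays within a small constant of a forward translate of the layout.

The wire $M$ depends only on the motor, and $T\ge\delta/\Delta\ge1/\delta$. By Lemma 3, its velocities are at least $\Delta/4$ on this interval. In (11) for the cutoff fork, $\Xi=O(\delta^2)$ is constant, $P\ge2$, and $\dot D\ge\Delta/4$. After a further time $O(\delta^2/\Delta)$, this fork therefore listens to $M$ for good. Until then, each agent moves by a further $O(\delta^2)$.

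From that moment the body listens only to itself. By (F1) and Lemma 3, its relative positions change by only $O(\Delta)$ more. Relative displacements within the motor remain $O(\Delta)$ throughout. So the guards remain strictly too far, the body remains within $O(\delta)$ of a forward translate of the layout, and the interval is all of $[T,\infty)$.

The anchor stays at rest, while the motor keeps a velocity of at least $\Delta/2$. The solution does not flock. ∎

## 3. Numerical approximation of the threshold

### 3.1. Accuracy of the robustness bound

**Proposition 9.** *If $n\ge2m+2$ and $\rho(x)>0$, then $c_{n,m}\,\rho(x)\le\Theta(x)\le40m\operatorname{diam}(x)$.*

*Proof.* The lower bound is Martin's, and his argument applies to our solutions. While relative positions have changed by less than $\rho$, the links of margin at least $2\rho$ persist. Lemma 3 then bounds this change by $\Delta/\beta$. So every solution with $\Delta<\beta\rho$ flocks.

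For the upper bound, put $d=\operatorname{diam}(x)$ and $\Delta=40md$. Give velocities $\pm\frac\Delta2e_1$ to two complementary groups of at least $m+1$ agents each. Until time $t_1=6d/\Delta$, each velocity stays within $6md$ of its initial value. This remains true afterwards for as long as each group listens only to itself.

During that time, distances within a group are at most $d+12mdt$, and distances between the groups are at least $28mdt-d$. The second bound exceeds the first for all $t\ge t_1$. The groups therefore never interact again. ∎

Thus $f=c_{n,m}\rho$ satisfies the inequalities of Theorem 1 with $\varepsilon=0$. It is semialgebraic, and it can be evaluated within a factor $2$ in polynomial time.

### 3.2. Optimality of the exponent

*Proof of Theorem 1.* Truth of quantified Boolean formulas is PSPACE-complete [16]. Three counters can simulate a Turing machine, with the two halves of the tape stored as integers and one counter as scratch space [17]. A terminating computation in space $s$ then takes $2^{O(s)}$ counter steps.

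Fix one machine $\mathcal C$ with the following behavior. On input $(k,0,0)$ it evaluates the formula encoded by $k$, halting if it is true and looping otherwise. On input $(k,1,0)$ it halts in $O(k)$ steps if $k$ is even, and loops otherwise. Let $n$ and $K$ be given by Theorem 2.

Choose an integer $L>8/\varepsilon$, so that $L\ge9$, and put $\eta=N^{-L}$. The non-generic configurations lie in the zero set of a fixed nonzero polynomial. A rational grid with a sufficiently large constant number of points per coordinate, within $\eta/10$ of $x^*$, therefore contains a generic configuration. Let $x$ be the first one. We have $\Lambda(x)=O(1/\eta)$. For a constant $c'>0$, Theorem 2 gives

$$f(x)\ge c'N^{L\varepsilon-8}\eta\quad\text{if $\mathcal C$ halts within $N$ steps},\qquad f(x)\le K\eta\quad\text{if it never halts}.$$

For large $N$, the test $f(x)>\lceil K\rceil\eta$ separates the two cases.

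(a) Use the inputs $(k,1,0)$ and $N=k^2$. The formulas defining $x$ make sense for real $k$ and give a semialgebraic map $k\mapsto x(k)$. The set of large real $k$ that pass the test contains all large even integers and no large odd integer. It is not a finite union of points and intervals, so $f$ is not definable.

(b) For a given formula we may take $N$ with polynomially many binary digits. Then $x$ is computed in polynomial time, and the test decides whether the formula is true. ∎

## 4. Conclusion

For every $m\ge2$ and a suitable fixed number of agents in $\mathbb R^3$, the worst-case factor $O(\Lambda)$ between Martin's bound and the flocking threshold cannot be reduced to $O(\Lambda^{1-\varepsilon})$ by a closed-form bound. It cannot be so reduced by a polynomial-time algorithm either, unless P = PSPACE. The obstruction persists under small perturbations of the positions and under every way of selecting $m$ neighbors at ties.

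The result leaves room for better constants and for much better conditions on restricted classes of formations. The number of agents in the construction is large, and we have not estimated it. The proof does not cover $m=1$, the line or the plane.
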